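\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ca}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
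\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\DPBE}{\texttt{DPBE}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Kernelized Bandits with Distributed Biased Feedback:\\ A Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit kernelized bandits in which the agent learns a global reward function from the biased reports of sampled users. Li, Zhou, and Ji proved that their \DPBE{} algorithm has expected regret $\tilde O(T^{1-\alpha/2}+\sqrt{\gamma_T T})$ with $O(T^\alpha)$ users. We give a self-contained proof of this theorem, for the same algorithm and under the same assumptions, from two short lemmas. Both concern the matrix that the algorithm inverts. This matrix is the covariance of one user's report, so user bias and observation noise are handled by a single Gaussian tail bound. Its determinant has one factor per batch, so the posterior variance is bounded without a round-by-round posterior or a rare-switching comparison. The proof loses no logarithmic factor, covers every $\alpha>0$, and also yields the communication and computation bounds.
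\end{abstract}

\section{Introduction}
Kernelized bandits model the sequential optimization of an unknown function that has small norm in a reproducing kernel Hilbert space (RKHS). In some applications, this function is an average over a population and cannot be evaluated directly. For example, a retailer sets one price for all customers but hears from only a few, each with tastes of her own. Asking the same customer again reduces the noise in her answer and leaves her bias untouched.

Li, Zhou, and Ji~\cite{LZJ23} formalized this problem and proposed the \emph{distributed phase-then-batch-based elimination} (\DPBE) algorithm. Their main theorem \cite[Theorem~5.1]{LZJ23} states that
\begin{equation}\label{eq:original}
\E[R(T)]=O\big(T^{1-\alpha/2}\sqrt{\log(|\cD|T)}\big)+O\big(\sqrt{\gamma_TT}\big)+O\big(\sqrt{\gamma_TT^{1-\alpha}\log(|\cD|T)}\big),
\end{equation}
where $\cD$ is the decision set, $\gamma_T$ is the maximum information gain, and $\alpha$ controls the number of sampled users. Their proof converts the batched estimator into a Gaussian process (GP) posterior with one observation per round. It then analyzes each user's posterior and tracks how the variance changes inside each batch. We show that all three steps can be omitted. Our contributions are the following.

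\begin{itemize}
\item We compute the exact distribution of the estimator. One orthogonal projection splits the feature vector of an action into two parts. The projected part gives the whole random error, including user bias, and the residual bounds the systematic error (Lemma~\ref{lem:conf}).
\item We bound the residual by expanding one determinant over the batches (Lemma~\ref{lem:var}). The same inequality bounds the number of batches.
\item The usual elimination argument then gives a nonasymptotic regret bound that implies Eq.~\eqref{eq:original} (Theorem~\ref{thm:regret}). The complete proof is in Appendices~\ref{app:aux} and~\ref{app:regret}. It invokes no result from~\cite{LZJ23} or from the bandit literature.
\end{itemize}

\section{Related Work}\label{sec:related}
\noindent\textbf{Distributed biased feedback.}
The model, the algorithm, and the rates studied here are all due to~\cite{LZJ23}, which extends the linear setting of~\cite{LZJ22}. We know of no other proof of Eq.~\eqref{eq:original}.

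\smallskip\noindent\textbf{Confidence bounds for a fixed design.}
Viewing a GP predictor as an orthogonal projection is classical. So is absorbing the noise into a larger Hilbert space; see \cite[Section~3]{KHSS18}. Vakili et al.\ \cite[Proposition~1 and Theorem~1]{VBJ21} obtain confidence bounds under independent noise by splitting the posterior variance into a worst-case noiseless error and a noise term. Lemma~\ref{lem:conf} follows their separation of systematic and random error. The additional observation is that the correlated errors in the present model have exactly the covariance that the algorithm inverts.

\smallskip\noindent\textbf{Phased elimination and batching.}
Li and Scarlett~\cite{LS22} combine the bound of~\cite{VBJ21} with maximum-variance sampling and elimination. The recent work~\cite{MCS26} describes this as the simplest approach to near-optimal regret with unbiased feedback. We use the same elimination argument. The expansion of a log-determinant into posterior variances comes from Srinivas et al.\ \cite[Lemmas~5.3 and~5.4]{SKKS10}, and Iwazaki and Takeno~\cite{IT25} use it with unequal noise variances. The batch-length rule and the weighted posterior formulas in \DPBE{} come from Calandriello et al.~\cite{CCL22}, who build on rare switching~\cite{APS11}. Lemma~\ref{lem:var} applies the expansion of~\cite{SKKS10} directly to those weighted formulas.

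\section{Preliminaries}
\subsection{Problem Setting}
Let $\cD\subseteq\R^d$ be finite, and let $k$ be a nonzero positive semidefinite kernel on $\cD$ with RKHS $\cH_k$. We write $\varphi(\x)\triangleq k(\x,\cdot)$, so that $g(\x)=\langle g,\varphi(\x)\rangle$ for $g\in\cH_k$. When the agent plays $\x_t\in\cD$ in round $t$, user $u$ of an infinite population observes $y_{u,t}=f_u(\x_t)+\eta_{u,t}$. Performance is measured against the global reward function $f$:
\[
R(T)\triangleq\sum_{t=1}^T\big(f(\x^*)-f(\x_t)\big),\qquad \x^*\in\argmax_{\x\in\cD}f(\x).
\]
The assumptions are those of~\cite{LZJ23}.

\begin{assumption}\label{ass:f}
We have $\|f\|_k\le B$ and $k(\x,\x)\le\kappa^2$ on $\cD$. In particular, $|f(\x)|\le B\kappa$.
\end{assumption}
\begin{assumption}\label{ass:user}
The local functions $f_u$ of the sampled users are independent draws from $\mathcal{GP}(f,k)$.
\end{assumption}
\begin{assumption}\label{ass:noise}
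The noise variables $\eta_{u,t}\sim\cN(0,\sigma^2)$, with $\sigma>0$, are independent of one another and of the local functions.
\end{assumption}

Users report only at the end of a \emph{phase}. The communication cost is the total number of scalars they send.

\subsection{Maximum Information Gain}
As usual, with repeated points allowed,
\[
\gamma_t\triangleq\max_{\x_1,\dots,\x_t\in\cD}\tfrac12\log\det\big(\I+\sigma^{-2}[k(\x_i,\x_j)]_{i,j\le t}\big).
\]
Appending a point multiplies this determinant by a Schur complement that is at least $1$. Hence $0<\gamma_1\le\gamma_2\le\cdots$.

\section{Algorithm and Proof Design}
\subsection{Challenges and Main Ideas}
Two features separate \DPBE{} from ordinary phased elimination.

\textbf{(i) How to handle correlated errors?} A user's bias is shared by all of her observations, so confidence bounds for independent noise do not apply. We treat her entire report as one sample. The estimate at an action is then an average of i.i.d.\ scalar Gaussians, one per user.

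\textbf{(ii) How to handle batches?} An action is chosen to maximize the variance at the start of its batch, and it need not do so in later rounds. We treat a batch of length $m$ as one observation with noise variance $\sigma^2/m$. On this scale, every step of the algorithm is exactly greedy.

\subsection{Distributed Phase-then-Batch-based Elimination (\DPBE)}
There are $L\triangleq\lfloor\log_2T\rfloor+1$ phases. Phase $l<L$ has length $T_l=2^{l-1}$, and phase $L$ takes the remaining $T_L\le2^{L-1}$ rounds. Within a phase, batch $h$ plays an action $\ca_h$ for $m_h$ rounds. Suppressing the phase index, let
\[
\K_h\triangleq[k(\ca_i,\ca_j)]_{i,j\le h},\qquad \vk_h(\x)\triangleq[k(\x,\ca_i)]_{i\le h},\qquad \W_h\triangleq\mathrm{diag}(m_1,\dots,m_h),
\]
and define
\begin{equation}\label{eq:sigma}
\M_h\triangleq\K_h+\sigma^2\W_h^{-1},\qquad
\Sigma_h^2(\x)\triangleq k(\x,\x)-\vk_h(\x)^\top\M_h^{-1}\vk_h(\x),
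\end{equation}
with $\Sigma_0^2(\x)\triangleq k(\x,\x)$. Algorithm~\ref{alg:dpbe} restates \DPBE{} in this notation.

\begin{algorithm}[ht]
\caption{\DPBE{}~\cite{LZJ23}}\label{alg:dpbe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha>0$, $\beta\in(0,1)$, $C>1$. Set $\cD_1=\cD$.
\FOR{$l=1,\dots,L$}
\FOR{$h=1,2,\dots$ until the phase ends}
\STATE Choose $\ca_h\in\argmax_{\x\in\cD_l}\Sigma_{h-1}(\x)$.
\STATE Play $\ca_h$ for $\max\{1,\lfloor(C^2-1)/\Sigma_{h-1}^2(\ca_h)\rfloor\}$ rounds, stopping early if the phase ends. Let $m_h$ be the number of rounds played.
\ENDFOR
\STATE Let $H=H_l$ be the number of batches. Sample a set $U_l$ of $\lceil2^{\alpha l}\rceil$ new users.
\STATE Each $u\in U_l$ sends $\y_l^u\in\R^H$, whose $h$-th entry is the average of $y_{u,t}$ over batch $h$.
\STATE Compute
\begin{align}
\bar\mu_l(\x)&=\frac1{|U_l|}\sum_{u\in U_l}\vk_H(\x)^\top\M_H^{-1}\y_l^u,\label{eq:mu}\\
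w_l(\x)&=\Big(\sqrt{k(\x,\x)}+\Sigma_H(\x)\Big)\sqrt{\frac{2\log(1/\beta)}{|U_l|}}+B\Sigma_H(\x).\label{eq:width}
\end{align}
\STATE Set $\cD_{l+1}=\{\x\in\cD_l:\bar\mu_l(\x)+w_l(\x)\ge\max_{\mathbf b\in\cD_l}(\bar\mu_l(\mathbf b)-w_l(\mathbf b))\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A batch with $\Sigma_{h-1}(\ca_h)=0$ fills the rest of the phase. The maximum with $1$ matters only when the rule in~\cite{LZJ23} would give an empty batch and never advance. Throughout, we put
\[
\rho\triangleq\max\{C^2-1,\kappa^2\}.
\]

\section{Main Results}
We begin with the regret bound.

\begin{theorem}[Regret]\label{thm:regret}
Suppose that Assumptions~\ref{ass:f}--\ref{ass:noise} hold. For every $\alpha>0$ and $T\ge2$, \DPBE{} with $\beta=1/(|\cD|T)$ satisfies
\begin{equation}\label{eq:explicit}
\E[R(T)]\le 8\kappa\sqrt{2\log(|\cD|T)}\,\sum_{l=1}^{L-1}2^{(1-\alpha/2)l}+28B\sqrt{(\sigma^2+\rho)\gamma_TT}+2B\kappa L.
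\end{equation}
Consequently, with constants depending only on $\alpha,B,\kappa,\sigma$, and $C$,
\begin{equation}\label{eq:order}
\E[R(T)]=O\big(T^{1-\alpha/2}\sqrt{\log(|\cD|T)}\big)+O\big(\sqrt{\gamma_TT}\big).
\end{equation}
This holds for all $T\ge2$ if $\alpha<2$, and for all sufficiently large $T$ (given $\cD$ and $k$) if $\alpha\ge2$. In particular, Eq.~\eqref{eq:original} holds.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. We add two remarks on its scope.

\begin{remark}[Range of $\alpha$]
The geometric sums in~\cite{LZJ23} are evaluated for $\alpha<1$, whereas Eq.~\eqref{eq:explicit} has no such restriction. For $\alpha\ge2$, the requirement that $T$ be large given $\cD$ cannot be dropped, even from Eq.~\eqref{eq:original}; see Appendix~\ref{app:alpha}.
\end{remark}

\begin{remark}[Non-Gaussian users]
The proof uses Gaussianity only for a tail bound. It therefore suffices that the centered noise be $\sigma$-sub-Gaussian and that every sum $\sum_ic_i(f_u-f)(\x_i)$ be centered and sub-Gaussian with variance proxy $\sum_{i,j}c_ic_jk(\x_i,\x_j)$. The failure probability in Lemma~\ref{lem:conf} becomes $2\beta$, which at most doubles the last term of Eq.~\eqref{eq:explicit}.
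\end{remark}

The other two guarantees in \cite[Section~5]{LZJ23} need no further lemma. We derive them in Appendix~\ref{app:cost}.

\begin{corollary}[Communication and computation]\label{cor:cost}
Every phase has $H_l\le1+4(\sigma^2+\rho)\gamma_T/(C^2-1)$ batches. Hence the communication cost is $O(\gamma_TT^\alpha)$, and the agent performs $O(\gamma_TT^\alpha+(|\cD|\gamma_T^3+\gamma_T^4)\log T)$ operations.
\end{corollary}

\section{Comparison with the State of the Art}
Table~\ref{tab:compare} lists the steps of the original proof and what becomes of each.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Numbers on the left refer to the arXiv version of~\cite{LZJ23}.}\label{tab:compare}
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\toprule
Proof in~\cite{LZJ23} & This paper\\
\midrule
Equivalence of batched and per-round posteriors (Lemma~B.1) & Not needed\\
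Imported variance-ratio bound (Lemma~A.2, Corollary~B.2) & Not needed\\
Imported variance sum and its use (Lemmas~A.1 and~B.3) & One determinant, expanded in full\\
Operator calculation of the noiseless error (Lemma~B.4) & Cauchy--Schwarz on the residual\\
Per-user posteriors and two tail bounds (Theorem~C.1) & One variance and one tail bound\\
Elimination and summation of three series & Same argument, two series\\
\bottomrule
\end{tabular}
\end{table}

One could also shorten the original proof by quoting results for unbiased feedback. Proposition~1 of~\cite{VBJ21} would replace Lemma~B.4, but the confidence bound of that paper requires independent noise. The variance bound of~\cite{LS22} requires a greedy choice in every round. Lemma~3.1 of~\cite{IT25} allows unequal noise variances, but applied to batches it requires a lower bound on their number and involves $\sum_h1/m_h$ rather than the phase length. Thus these citations alone remove neither the treatment of user bias nor the rare-switching comparison.

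Finally, our variance bound has the constant $\sigma^2+\rho$ where \cite[Lemma~B.3]{LZJ23} has $\sigma^2C^2$. Ours is no larger when $\sigma\ge1$ and $C^2-1\ge\kappa^2$. For small $\sigma$, the constant $\sigma^2C^2$ is not valid. To see this, take two actions with the identity kernel matrix and $C^2=2$. After the first phase, the unplayed action has variance $1$, while the stated bound $2\sigma^2C^2\gamma_1=2\sigma^2\log(1+\sigma^{-2})$ tends to $0$ with $\sigma$. The cause is a missing factor $\sigma^{-2}$ in Lemma~A.2 there, which does not affect the order in Eq.~\eqref{eq:original}.

\section{Conclusion}
We reproved the regret theorem of Li, Zhou, and Ji by working with users and batches, the units in which \DPBE{} collects its data. The confidence bound comes from reading $\M_H$ as both a covariance matrix and a Gram matrix, and the variance bound comes from its determinant. We did not revisit the differentially private variants of \DPBE{} or the question of lower bounds that depend on $\alpha$.

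\appendix
\section{Auxiliary Results for the Regret Analysis}\label{app:aux}
Fix a phase $l$, and condition on the earlier phases and on the batches $(\ca_h,m_h)_{h\le H}$. The batches are chosen without feedback from $U_l$, so this conditioning does not change the law of those users' local functions and noise.

Let $e_1,\dots,e_H$ be the standard basis of $\R^H$. In the orthogonal sum $\cH_k\oplus\R^H$, put
\[
v_h\triangleq\varphi(\ca_h)+\frac{\sigma}{\sqrt{m_h}}\,e_h .
\]
Then $v_1,\dots,v_h$ have Gram matrix $\M_h$, and $\langle\varphi(\x),v_i\rangle=k(\x,\ca_i)$. By the normal equations, the orthogonal projection of $\varphi(\x)$ onto their span has coefficient vector $\M_h^{-1}\vk_h(\x)$, and hence squared norm $\vk_h(\x)^\top\M_h^{-1}\vk_h(\x)$. By Pythagoras, Eq.~\eqref{eq:sigma} says that
\begin{equation}\label{eq:dist}
\Sigma_h(\x)=\mathrm{dist}\big(\varphi(\x),\,\mathrm{span}\{v_1,\dots,v_h\}\big).
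\end{equation}
In particular, $\kappa\ge\Sigma_0(\x)\ge\Sigma_1(\x)\ge\dots\ge\Sigma_H(\x)$.

\begin{lemma}[Confidence bound]\label{lem:conf}
For each $\x\in\cD$, we have $\bP[\,|\bar\mu_l(\x)-f(\x)|>w_l(\x)\,]\le\beta$.
\end{lemma}
\begin{proof}
Let $\vc=\M_H^{-1}\vk_H(\x)$, so that $p=\sum_hc_hv_h$ is the projection of $\varphi(\x)$. By Assumptions~\ref{ass:user} and~\ref{ass:noise}, the reports $\y_l^u$ are independent Gaussian vectors with mean $[f(\ca_h)]_h=[\langle f,v_h\rangle]_h$ and covariance $\K_H+\sigma^2\W_H^{-1}=\M_H$. Thus each $\vc^\top\y_l^u$ has mean $\langle f,p\rangle$ and variance $\vc^\top\M_H\vc=\|p\|^2$, and their average satisfies
\begin{equation}\label{eq:law}
\bar\mu_l(\x)\sim\cN\big(\langle f,p\rangle,\ \|p\|^2/|U_l|\big).
\end{equation}
By Eq.~\eqref{eq:dist}, this mean differs from $f(\x)$ by $|\langle f,\varphi(\x)-p\rangle|\le B\Sigma_H(\x)$. Also, $\|p\|^2\le\|\varphi(\x)\|^2=k(\x,\x)$. The claim follows from Eq.~\eqref{eq:width} and the standard normal tail bound $\bP[|Z|>z]\le e^{-z^2/2}$ at $z=\sqrt{2\log(1/\beta)}$.
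\end{proof}

\begin{lemma}[Variance bound]\label{lem:var}
Let $q_h\triangleq m_h\Sigma_{h-1}^2(\ca_h)$. For every $\x\in\cD_l$,
\[
T_l\,\Sigma_H^2(\x)\le\sum_{h=1}^Hq_h\le2(\sigma^2+\rho)\gamma_T .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\Sigma_H(\x)\le\Sigma_{h-1}(\x)\le\Sigma_{h-1}(\ca_h)$ and $\sum_hm_h=T_l$.

For the second, let $\J\in\{0,1\}^{T_l\times H}$ record which round belongs to which batch. Then $\J^\top\J=\W_H$, and $\J\K_H\J^\top$ is the kernel matrix of the $T_l$ actions played. By Eq.~\eqref{eq:sigma}, the Schur complement of $\M_{h-1}$ in $\M_h$ is $\Sigma_{h-1}^2(\ca_h)+\sigma^2/m_h=(q_h+\sigma^2)/m_h$. The product of these complements is $\det\M_H$, so
\[
\prod_{h=1}^H\Big(1+\frac{q_h}{\sigma^2}\Big)
=\det\big(\sigma^{-2}\W_H\M_H\big)
=\det\big(\I+\sigma^{-2}\J^\top\J\K_H\big)
\overset{(a)}{=}\det\big(\I+\sigma^{-2}\J\K_H\J^\top\big)\le e^{2\gamma_T},
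\]
where $(a)$ is the identity $\det(\I+\mathbf{XY})=\det(\I+\mathbf{YX})$. The batch rule gives $q_h\le\rho$, and therefore $\log(1+q_h/\sigma^2)\ge q_h/(\sigma^2+q_h)\ge q_h/(\sigma^2+\rho)$. Taking logarithms in the display finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
Let $l<L$, so that $T_l=2^{l-1}$. Lemma~\ref{lem:var} and $\Sigma_H\le\kappa$ show that every $\x\in\cD_l$ has
\[
w_l(\x)\le\varepsilon_l\triangleq2\kappa\sqrt{2\log(|\cD|T)}\;2^{-\alpha l/2}+2B\sqrt{(\sigma^2+\rho)\gamma_T}\;2^{-l/2}.
\]
Let $\cE$ be the event that $|\bar\mu_l(\x)-f(\x)|\le w_l(\x)$ for all $l<L$ and $\x\in\cD$. By Lemma~\ref{lem:conf} and a union bound, $\cE$ fails with probability at most $(L-1)/T$.

On $\cE$, the action $\x^*$ is never eliminated, since $\bar\mu_l(\x^*)+w_l(\x^*)\ge f(\x^*)\ge f(\mathbf b)\ge\bar\mu_l(\mathbf b)-w_l(\mathbf b)$ for all $\mathbf b$. Hence each $\x\in\cD_{l+1}$ has survived a comparison with $\x^*$, and
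\[
f(\x)+2\varepsilon_l\ge\bar\mu_l(\x)+w_l(\x)\ge\bar\mu_l(\x^*)-w_l(\x^*)\ge f(\x^*)-2\varepsilon_l .
\]
So on $\cE$, each of the at most $2^l$ rounds of phase $l+1$ has regret at most $4\varepsilon_l$. We use the trivial bound $2B\kappa$ for the first round, and for all rounds when $\cE$ fails. This gives
\[
\E[R(T)]\le2B\kappa+4\sum_{l=1}^{L-1}2^l\varepsilon_l+\frac{L-1}{T}\cdot2B\kappa T .
\]
Since $2^{L-1}\le T$, we have $\sum_{l=1}^{L-1}2^{sl}\le T^s/(1-2^{-s})$ for every $s>0$. Taking $s=1/2$ and noting that $8/(1-2^{-1/2})<28$ proves Eq.~\eqref{eq:explicit}.

If $\alpha<2$, take $s=1-\alpha/2$ and use $L=O(T^s)$ to obtain Eq.~\eqref{eq:order}. If $\alpha\ge2$, the sum in Eq.~\eqref{eq:explicit} is at most $L$. The first and last terms are then $O(\log T\sqrt{\log(|\cD|T)})$, which is at most $\sqrt{\gamma_1T}\le\sqrt{\gamma_TT}$ for large $T$.
\end{proof}

\section{Proof of the Communication and Computation Bounds}\label{app:cost}
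\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Only the last batch of a phase can be cut short. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$, every other batch has $q_h\ge(C^2-1)/2$. Lemma~\ref{lem:var} now gives the bound on $H_l$. The users therefore send $\sum_l|U_l|H_l=O(\gamma_TT^\alpha)$ scalars.

The operation count is as in~\cite{LZJ23}. Each batch needs $O(H_l^3)$ operations to invert $\M_h$ and $O(|\cD|H_l^2)$ to evaluate $\Sigma_h$. Averaging the reports and eliminating actions take $O(|U_l|H_l+|\cD|H_l^2)$ per phase. Summing over the $L=O(\log T)$ phases proves the claim.
\end{proof}

\section{The Regime $\alpha\ge2$}\label{app:alpha}
This appendix is not used in the proofs above. It shows that for $\alpha\ge2$, Eq.~\eqref{eq:original} cannot hold uniformly in $\cD$ and $T$.

\begin{proposition}
Fix $\alpha\ge2$, $B=\kappa=\sigma=1$, and $C^2=2$. There are instances, one for each $T$, on which the ratio of $\E[R(T)]$ to the sum of the three rates in Eq.~\eqref{eq:original} tends to infinity.
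\end{proposition}
\begin{proof}
Let $\cD$ be a uniform grid of $\lceil\exp(T^{3\alpha/4})\rceil$ points in $[1/2,1]$, including the endpoints. Take $k(x,x')=xx'$ and $f(x)=-x$. Then $\gamma_T=\frac12\log(1+T)$, and the three rates sum to $O(T^{1-\alpha/8}+\sqrt{T\log T})$.

For this kernel, $\Sigma_h(x)$ is a positive multiple of $x$, so \DPBE{} always plays the largest active point. Likewise, $\bar\mu_l(x)=-\theta_lx$ and $w_l(x)=\omega_lx$ for some $\theta_l$ and $\omega_l$, where $\omega_l\ge r_l\triangleq(T^{3/4}2^{-l})^{\alpha/2}$. By Eq.~\eqref{eq:law} at $x=1$, the conditional mean of $\theta_l$ is at most $1$ and its conditional variance is at most $4^{-l}$. By Chebyshev's inequality, with probability at least $2/3-L/T$, the event $\cE$ holds and $\theta_l\le2$ for all $l<L$.

In that case $\theta_l+\omega_l\ge1$, so the elimination threshold is at most $-(\theta_l+\omega_l)/2$. An active point $1/2+s$ thus survives if $\omega_l+(\omega_l-\theta_l)s\ge0$, and in particular if $s\le r_l/2$. Since $r_l$ decreases in $l$ and the grid spacing is at most $1/T$,
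\[
R(T)\ge\frac12\sum_{l=1}^{L-2}2^l\min\{1,r_l\}-1 .
\]
The term with $T^{3/4}/2<2^l\le T^{3/4}$ is $\Omega(T^{3/4})$, which suffices when $\alpha>2$. When $\alpha=2$, each of the $\Omega(\log T)$ terms with $2^l\ge T^{3/4}$ equals $T^{3/4}$, so $\E[R(T)]=\Omega(T^{3/4}\log T)$.
\end{proof}

\end{document}
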